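\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xe}{x_{eq}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\title{Sharp Topological Limits on the Sensitivity\\ of Noise-Induced Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the control channels lets a smooth feedback reach a target almost surely from each initial state, even if the state space is not contractible. We ask how sensitive such a law must be to the initial state when the noise path is held fixed. The state space is a closed manifold or a non-contractible smooth bounded domain with reflection. Let $d$ be its dimension and $k$ the lowest degree of a nontrivial homotopy group. For every smooth law and every $p>k$, the worst-case $p$th moment of the amplification of an initial error is at least $c\,\varepsilon^{1-p/k}$, where $\varepsilon$ is the worst-case probability of being away from the target. For almost every noise path, locally uniform convergence fails on a set of dimension at least $d-k$. Both exponents are sharp under a Morse-theoretic condition that holds for all closed manifolds with $d\neq4$ and all such domains with $d\le3$. Under this condition, a stabilizing law can contract in $p$th mean if and only if $p<k$, which gives a converse to a theorem of Elworthy and Rosenberg. For closed simply connected four-manifolds we determine the contraction threshold among time-periodic laws.
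\end{abstract}

\section{Introduction}

A navigation law should bring every initial state to the goal, and nearby initial states should give nearby motions. On a space that is not contractible, continuous deterministic feedback cannot stabilize a point globally \cite{KR,BB}. Elamvazhuthi \cite{Ela} shows that noise removes this obstruction. In bounded domains and on compact manifolds, a gradient drift with noise that vanishes at the goal gives asymptotic stability in the large. That guarantee concerns one initial state at a time. However, the noise is generated by the controller, and one noise path may drive a plant and its predictor, or a whole group of robots. For a fixed path the closed loop is again a continuous deformation of the state space, so the obstruction must survive in some form.

In this paper we determine what survives. We compare two runs that share a noise path, and measure their separation in $p$th mean. The answer is governed by the lowest degree $k$ of a nontrivial homotopy group. Moments of order $p<k$ can be made to contract. Moments of order $p>k$ must grow at a rate of at least $p/k-1$ times the rate at which the probability of failure decays. For almost every noise path there is also an exceptional set of initial states, of dimension at least $d-k$. The lower bounds hold for all smooth laws, with or without reflection. We show that they are sharp when the space has a Morse function whose critical points, apart from one minimum, all have index at least $k$. This covers every closed manifold of dimension other than four, and all non-contractible smooth bounded domains in $\R^2$ and $\R^3$.

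The closest earlier result is due to Elworthy and Rosenberg \cite{ER}. They proved that exponential decay of the $p$th moments of the derivative of a stochastic flow on a closed manifold forces the homotopy groups of degree at most $p$ to vanish. To our knowledge, neither a general converse nor the sharp relation with the speed of navigation has been established. White \cite{White} found the same threshold for the infimum of the $p$-energy of maps homotopic to the identity, but those maps need not come from a flow. Wu \cite{Wu} studies Wasserstein contraction on manifolds and applies it to noise-assisted stabilization. That notion permits any coupling of the two runs, whereas ours fixes the noise path.

The nearly optimal laws are those of \cite{Ela}, with a carefully chosen potential and weak noise, switched off near the boundary. The mechanism is as follows. At a critical point with $j$ equally unstable directions, errors grow like $e^t$, while the probability of remaining there decays like $e^{-jt}$. The $p$th moment therefore behaves like $e^{(p-j)t}$. This balance is familiar from small-noise spectral theory \cite{Kifer} and from the dimension theory of repellers \cite{KG}. We make it global by an exponential weight of the kind used by Witten \cite{Witten}.

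\section{Domains with Boundary and Compact Manifolds}

We treat the two settings of \cite{Ela} together. In the first, $M$ is the closure of a bounded connected open subset of $\R^d$ with smooth boundary and inward normal $n$, and $A_i=\partial_{x_i}$ for $i\le m=d$. In the second, $M$ is a \emph{closed} manifold (compact, connected, without boundary) of dimension $d\ge1$, and $A_1,\dots,A_m$ are smooth vector fields that span every tangent space. We use the metric whose inverse is $\sum_iA_i\otimes A_i$, and write $\dist$ for its intrinsic distance. Every vector field $Z$ then equals $\sum_i\langle Z,A_i\rangle A_i$.

A \emph{law} is a collection of smooth functions $u_i,a_i$ on $M$. A \emph{periodic law} may also depend smoothly and periodically on time. The closed loop is
\begin{equation}\label{eq:sde}
dX=\sum_{i=1}^m u_iA_i\,dt+\sum_{i=1}^m a_iA_i\circ dW^i+n\,d\varphi ,
\end{equation}
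where the reflection term $n\,d\varphi$ is absent if $M$ is closed. Let $\Phi_t(x)$ be the solution that starts at $x$, with the same $W$ for all $x$.

We use two standard facts. First, $\Phi_t(x)$ has a version that is continuous in $(t,x)$, and for each $q>0$,
\begin{equation}\label{eq:apriori}
\E\sup_{s\le t}\dist(\Phi_sx,\Phi_sy)^q\le C_qe^{C_qt}\dist(x,y)^q .
\end{equation}
For closed $M$ see \cite{Kunita}. With reflection, take a smooth $\rho$ with $\partial_n\rho=1$ and, as in \cite{LS}, apply It\^o's formula to $e^{-Cq(\rho(X)+\rho(X'))}|X-X'|^q$ for two solutions and $q\ge2$. The boundary terms are nonpositive for large $C$, which gives \eqref{eq:apriori}. Kolmogorov's criterion then gives continuity. Second, without reflection the maps $\Phi_t$ are diffeomorphisms onto their images, and $\sup_{s\le t}\|\Phi_s\|_{C^2}$ has finite moments \cite{Kunita}.

Fix an interior target $\xe$. Fix also $r>0$ so small that every ball of radius $2r$ lies in a contractible subset of $M$.

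\begin{definition}[Stabilizing law]
A law is \emph{stabilizing} if $\xe$ is asymptotically stable in the large \cite{Khas}. That is, $\xe$ is stable in probability, and each solution converges to it almost surely.
\end{definition}

\begin{definition}[Speed and sensitivity]
For $p>0$ put
\begin{align*}
\varepsilon(t)&=\sup_x\mathbb P\{\dist(\Phi_tx,\xe)>r\},\\
K_p(t)&=\sup_{x\ne y}\frac{\E\dist(\Phi_tx,\Phi_ty)^p}{\dist(x,y)^p}.
\end{align*}
The \emph{speed} and the \emph{sensitivity exponent} are
\[
\gamma=\liminf_{t\to\infty}\frac{-\log\varepsilon(t)}t,\qquad
\Lambda(p)=\limsup_{t\to\infty}\frac{\log K_p(t)}t .
\]
The law \emph{contracts in $p$th mean} if $\Lambda(p)<0$.
\end{definition}

By Jensen's inequality, contraction in $p$th mean implies contraction for all smaller exponents. By H\"older's inequality, $\log K_p(t)$ is convex in $p$. In view of \eqref{eq:apriori}, contraction in $p$th mean therefore also implies contraction for some exponent $p'>p$.

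\begin{definition}[Exceptional set]
For a given noise path, $\mathcal E$ is the set of points of $M$ that have no neighborhood on which $\Phi_t\to\xe$ uniformly.
\end{definition}

Throughout, $M$ is not contractible, and
\[
k=\min\{j\ge1:\ \pi_j(M)\neq0\}.
\]
The theorems of Hurewicz and Whitehead give $k\le d$.

\begin{problem}
For which $p$ can a stabilizing law contract in $p$th mean? For the other $p$, how small can $\Lambda(p)$ be at a given speed? How small can $\mathcal E$ be?
\end{problem}

\section{Analysis}

We begin with the limits that apply to every law.

\begin{theorem}\label{thm:lower}
The following hold for every law, time-invariant or periodic.
\begin{enumerate}
\item For $p>k$ there is $c>0$, depending only on $p$, $r$ and the Riemannian manifold $M$, such that
\[
K_p(t)\ge c\,\varepsilon(t)^{1-p/k}\qquad\text{for all }t\ge0 .
\]
\item $\Lambda(p)\ge(p/k-1)\gamma$ for all $p\ge k$.
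\item Almost surely, $\mathcal E$ has positive $(d-k)$-dimensional Hausdorff measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a smooth map $f$ from $S^k$ to the interior of $M$ that is not null-homotopic. Since $\Phi_t$ is homotopic to the identity, $g=\Phi_t\circ f$ is not null-homotopic either. Hence its image lies in no ball of radius $2r$.

Embed $M$ in a Euclidean space, whose distance is comparable to $\dist$ on $M$. We have
\[
\E|g(\xi)-g(\xi')|^p\le CK_p(t)|\xi-\xi'|^p .
\]
Apply Fatou's lemma to the $L^p$ norms of the difference quotients of $g$ in finitely many charts. It shows that $g\in W^{1,p}(S^k)$ almost surely, and that $N=\|\nabla g\|_{L^p}$ satisfies $\E N^p\le CK_p(t)$. Since $p>k$, Morrey's inequality gives
\begin{equation}\label{eq:morrey}
\dist(g(\xi),g(\xi'))\le CN|\xi-\xi'|^{1-k/p}.
\end{equation}
The image has diameter at least $2r$, so $N$ is bounded below by a positive constant. There is also a point $\xi_0$ with $\dist(g(\xi_0),\xe)\ge2r$. By \eqref{eq:morrey}, $\dist(g,\xe)>r$ on a cap of radius $cN^{-p/(p-k)}$ around $\xi_0$. Thus
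\[
\operatorname{vol}\{\xi:\dist(g(\xi),\xe)>r\}\ge c\,(N^p)^{-k/(p-k)}.
\]
The left side has expectation at most $C\varepsilon(t)$. By Jensen's inequality, $\varepsilon(t)\ge c\,K_p(t)^{-k/(p-k)}$, which is 1).

This gives 2) for $p>k$, and with \eqref{eq:apriori} it shows $\gamma<\infty$. If $\Lambda(k)<0$, then $\Lambda(p')<0$ for some $p'>k$, which has just been excluded. So 2) also holds for $p=k$.

For 3), fix a noise path and suppose that $\mathcal H^{d-k}(\mathcal E)=0$. For $s$ in a small ball $B\subset\R^m$, let
\[
f_s=\exp(s_1A_1)\circ\dots\circ\exp(s_mA_m)\circ f .
\]
The map $(\xi,s)\mapsto f_s(\xi)$ is a submersion with fibers of dimension $k+m-d$. The preimage of $\mathcal E$ is locally a product of a subset of $\mathcal E$ with such a fiber, so its $\mathcal H^m$ measure is zero. Its projection to $B$ is then Lebesgue null, and some $f_s$ misses $\mathcal E$. By compactness, $\Phi_t\circ f_s\to\xe$ uniformly. Hence $f_s$, and therefore $f$, is null-homotopic, a contradiction.
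\end{proof}

The matching construction uses the following condition.

\begin{assumption}\label{as:morse}
There is a Morse function on $M$ with exactly one critical point of index $0$, and with all other critical points of index at least $k$. If $\partial M\ne\emptyset$, the function is maximal on all of $\partial M$ and has no critical point there.
\end{assumption}

\begin{proposition}\label{prop:morse}
Assumption~\ref{as:morse} holds in each of these cases:
\begin{enumerate}
\item $k=1$ or $k\le d-3$;
\item $M$ is closed and $d\ne4$;
\item $M$ is a ball with finitely many open balls removed, their closures being disjoint and interior;
\item $M$ is a domain and $d\le3$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the correspondence between Morse functions and handle decompositions \cite{Milnor}. A connected manifold has a decomposition with one $0$-handle, which settles $k=1$. Wall \cite{Wall} proved that if a compact $d$-dimensional cobordism $(N,\partial_-N)$ is $j$-connected and $j\le d-4$, then it has a decomposition on $\partial_-N$ with no handles of index at most $j$. Apply this to the complement of a small ball in $M$, with $j=k-1$. This proves 1).

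For 2), let $k\ge2$. If $k\le d/2$, then $d\ge5$ and $k\le d-3$, so 1) applies. If $k>d/2$, Poincar\'e duality shows that $M$ is a homotopy sphere. For $d\ne4$ such a manifold is a union of two discs along their boundaries. See \cite[\S9]{Milnor} for $d\ge5$ and \cite{MT} for $d=3$; the case $d=2$ is classical.

In 3) we have $k=d-1$, and $M$ consists of one $0$-handle and one $(d-1)$-handle for each hole. In 4), either $k=1$, or $d=3$ and $M$ is simply connected. In the latter case its boundary consists of spheres, and Alexander's theorem shows that $M$ is diffeomorphic to a domain as in 3).
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:morse} holds, and let $0<\eta<1/(2d)$. There are a Morse function $V\ge0$, vanishing only at $\xe$, and a smooth cutoff $\zeta$, with $\zeta\equiv1$ if $M$ is closed, such that for all sufficiently small $\sigma>0$ the law
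\begin{equation}\label{eq:law}
u_i=-A_iV,\qquad a_i=\sigma\zeta V,\qquad i=1,\dots,m,
\end{equation}
has the following properties.
\begin{enumerate}
\item It is stabilizing, and $\E\dist(\Phi_tx,\xe)^2\le Ce^{-(k-\eta)t}$ for all $x$ and $t$. In particular, $\gamma\ge k-\eta$.
\item $\Lambda(p)\le p-k+\eta$ for $1\le p\le1/\eta$.
\item $\Lambda(p)<0$ for $0<p<k-\eta$.
\item Almost surely, $\dim_H\mathcal E\le d-(k-\eta)(1-d\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The potential.} Take the function in Assumption~\ref{as:morse}, subtract its minimum, and move the minimum to $\xe$ by a diffeomorphism. Two nondegenerate quadratic forms of equal index differ by a linear map of positive determinant. Every such map is the derivative of a diffeomorphism that fixes the critical point and is supported near it. We may therefore prescribe the Hessians. At $\xe$ we take $\Hess V=\mu I$ with $\mu=k/\eta$. At a critical point of index $j\ge k$ we take $j$ eigenvalues equal to $-1$ and the others equal to $\eta/(4d)$.

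Let $0\le\zeta\le1$ equal one near the critical points and zero near $\partial M$. Put $Y_0=-\nabla V$ and $Y_i=\zeta VA_i$ for $i\ge1$. Near $\partial M$ there is no noise and $Y_0$ points inward. So reflection never occurs, and $\Phi_t$ is smooth. The pair $(X_t,v_t)$, where $v_t=D\Phi_tv$, is a diffusion on $TM$ with generator
\[
L=Y_0+\frac{\sigma^2}2\sum_{i\ge1}Y_i^2 .
\]
Here each vector field acts on $TM$ through its tangent lift.

\emph{Step 2: The weight.} Put $\theta=1-\eta/(4d)$. Choose a smooth $\psi>0$ on $[0,\infty)$ such that $s^2\psi(s)\le2\theta$, with equality at all positive critical values of $V$. Let $S=\int_0^V\psi(s)\,ds$. Since $\sum_i(A_iV)^2=|\nabla V|^2$,
\begin{equation}\label{eq:hj}
Y_0S+\frac12\sum_{i\ge1}(Y_iS)^2\le-(1-\theta)\psi(V)|\nabla V|^2 .
\end{equation}
We apply $L$ to $F=\exp(S/\sigma^2+p\ell)$ in two cases:
\begin{itemize}
\item[(A)] $\ell=\log|v|$ for $v\ne0$, and $\eta\le p\le1/\eta$;
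\item[(B)] $\ell=\log V$ for $x\ne\xe$, and $p=1$.
\end{itemize}
In case (A), the functions $Y_0\ell$, $Y_i\ell$ and $Y_i^2\ell$ are smooth and depend on $v$ only through $\hat v=v/|v|$. Moreover, $Y_0\ell=-\Hess V(\hat v,\hat v)$. In case (B), $Y_i\ell=\zeta A_iV$ is smooth on $M$, and $Y_0\ell=-|\nabla V|^2/V$ extends continuously to $\xe$ with value $-2\mu$. In both cases,
\begin{align}
\frac{LF}F={}&\frac1{\sigma^2}\Bigl(Y_0S+\frac12\sum_{i\ge1}(Y_iS)^2\Bigr)+R\nonumber\\
&+\frac{\sigma^2}2\sum_{i\ge1}\bigl(pY_i^2\ell+p^2(Y_i\ell)^2\bigr),\label{eq:gen}\\
R={}&pY_0\ell+\frac12\sum_{i\ge1}Y_i^2S+p\sum_{i\ge1}(Y_iS)(Y_i\ell).\nonumber
\end{align}
The function $R$ does not depend on $\sigma$. It is continuous on a compact space, namely the product of the unit sphere bundle with $[\eta,1/\eta]$ in case (A), and $M$ in case (B).

At a critical point, $Y_iS=0$ and
\[
\frac12\sum_{i\ge1}Y_i^2S=\frac12V^2\psi(V)\Delta V .
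\]
This is zero at $\xe$. At a critical point of index $j\ge k$ it equals
\[
\theta\Delta V\le\theta(-j+\eta/4)\le-k+\eta/2 .
\]
Hence, over every critical point, $R\le p-k+\eta/2$ in case (A) and $R\le-k+\eta/2$ in case (B). At $\xe$ we used $p\mu\ge k$ and $2\mu\ge k$, respectively.

By continuity, these bounds hold with $3\eta/4$ in place of $\eta/2$ over a neighborhood of the critical set. Outside this neighborhood, \eqref{eq:hj} shows that the first term of \eqref{eq:gen} tends uniformly to $-\infty$ as $\sigma\to0$. That term is nonpositive everywhere, and the last term is uniformly $O(\sigma^2)$. So for small $\sigma$,
\begin{align}
L\bigl(e^{S/\sigma^2}|v|^p\bigr)&\le(p-k+\eta)\,e^{S/\sigma^2}|v|^p,\label{eq:A}\\
L\bigl(e^{S/\sigma^2}V\bigr)&\le-(k-\eta)\,e^{S/\sigma^2}V,\label{eq:B}
\end{align}
where \eqref{eq:A} holds for all $p\in[\eta,1/\eta]$. Fix such a $\sigma$. Constants may now depend on it.

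\emph{Step 3: Stability and moments.} By \eqref{eq:B}, the process $e^{(k-\eta)t}(e^{S/\sigma^2}V)(X_t)$ is a nonnegative supermartingale. The maximal inequality gives stability in probability and almost sure convergence. Since $e^{S/\sigma^2}V$ is comparable to $\dist(\cdot,\xe)^2$, taking expectations completes the proof of 1). In the same way, \eqref{eq:A} gives
\begin{equation}\label{eq:der}
\E|D\Phi_tv|^p\le Ce^{(p-k+\eta)t}|v|^p,\qquad\eta\le p\le1/\eta .
\end{equation}
For $p\ge1$, integrate along a nearly shortest path from $x$ to $y$ and use Minkowski's inequality. This proves 2).

\emph{Step 4: Exponents below one.} If $k\ge2$, then 3) follows from 2) and Jensen's inequality. If $k=1$, it suffices to treat $\eta\le p<1-\eta$. We use a truncated distance, as in \cite{HMS}.

Join nearby points $x,y$ by a straight segment in one of finitely many charts with convex image. Its initial velocity $v$ satisfies $|v|\le C_0\dist(x,y)$, and Taylor's formula gives
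\[
\dist(\Phi_Tx,\Phi_Ty)\le|D\Phi_Tv|+C\|\Phi_T\|_{C^2}\dist(x,y)^2 .
\]
By \eqref{eq:der}, we can choose first $T$ large and then $r_0$ small so that
\[
\E\dist(\Phi_Tx,\Phi_Ty)^p\le\tfrac14\dist(x,y)^p
\]
whenever $\dist(x,y)\le r_0$. Put $\varrho=\min(\dist/r_0,1)^p$. A step of length $T$ never increases the expectation of $\varrho$, and it divides it by at least four for pairs at distance at most $r_0$. By 1), there is $n\ge1$ such that $\E\varrho(\Phi_{nT}x,\Phi_{nT}y)\le1/4$ for all $x,y$. The last two statements give
\[
\E\varrho(\Phi_{nT}x,\Phi_{nT}y)\le\tfrac14\varrho(x,y)\qquad\text{for all }x,y .
\]
Iterate this bound, and use \eqref{eq:apriori} at intermediate times. Since $\varrho$ is comparable to $\dist^p$, we obtain 3).

\emph{Step 5: The exceptional set.} Fix a small $\delta>0$. Each assertion in this step holds almost surely for all large integers $n$, by Markov's inequality and the Borel--Cantelli lemma.

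Let $\Phi_{n,t}$ be the flow from time $n$ to time $t$. Then
\[
\sup_{n\le t\le n+1}\|\Phi_{n,t}\|_{C^2}\le e^{\delta n}.
\]
The noise fields vanish to second order at $\xe$, so $D\Phi_{n,n+1}(\xe)=e^{-\mu}I$. Let $B_n$ be the open ball of radius $\rho_n=e^{-2\delta n}$ around $\xe$. Since
\[
e^{-\mu}\rho_n+Ce^{\delta n}\rho_n^2<\rho_{n+1},
\]
we have $\Phi_{n,n+1}(B_n)\subset B_{n+1}$. At intermediate times the image of $B_n$ stays within distance $Ce^{-\delta n}$ of $\xe$. Therefore $\mathcal E$ is disjoint from the open set $\Phi_n^{-1}(B_n)$.

By \eqref{eq:der} with $p=1/\eta$, the $L^{1/\eta}(M)$ norm of $D\Phi_n$ is at most $e^{(1+\delta)n}$. Morrey's inequality gives
\[
\dist(\Phi_nx,\Phi_ny)\le Ce^{(1+\delta)n}\dist(x,y)^{1-d\eta}.
\]
Put $r_n=\exp(-(1+4\delta)n/(1-d\eta))$. The $r_n$-neighborhood of $\mathcal E$ is then contained in
\[
\{x:\dist(\Phi_nx,\xe)\ge\rho_n/2\}.
\]
By 1), this set has expected volume at most $Ce^{-(k-\eta-4\delta)n}$. Its volume is therefore at most $e^{-(k-\eta-5\delta)n}=r_n^s$, where
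\[
s=\frac{(k-\eta-5\delta)(1-d\eta)}{1+4\delta}.
\]
So $\mathcal E$ can be covered by $Cr_n^{s-d}$ balls of radius $2r_n$, and $\dim_H\mathcal E\le d-s$. Letting $\delta\to0$ along a sequence proves 4).
\end{proof}

Combining Theorems~\ref{thm:lower} and \ref{thm:upper} and letting $\eta\to0$ solves the problem of the previous section.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:morse}, the following hold for stabilizing laws.
\begin{enumerate}
\item Some law contracts in $p$th mean if and only if $p<k$.
\item For $p\ge k$, the infimum of $\Lambda(p)/\gamma$ over laws with $\gamma>0$ is $p/k-1$.
\item The infimum of the numbers $s$ for which some law has $\dim_H\mathcal E\le s$ almost surely is $d-k$.
\end{enumerate}
\end{corollary}

\paragraph{Nondegenerate noise}
Let $M$ be closed, with $d\ne4$, and let $p<k$. Choose $\eta<\min(p,k-p)$ in Theorem~\ref{thm:upper}, so that the constant in \eqref{eq:A} is negative. By compactness of the unit sphere bundle, \eqref{eq:A} still holds with a negative constant after a small positive number is added to each $a_i$. The resulting equation is elliptic, and the $p$th moments of its derivative flow decay exponentially, uniformly in the initial point. Thus, outside dimension four, the necessary condition of \cite{ER} is also sufficient for the existence of such an equation.

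\section{Four-Dimensional Manifolds}

Proposition~\ref{prop:morse} leaves out one class of closed manifolds, the simply connected ones of dimension four. Verifying Assumption~\ref{as:morse} for all of them would answer the question of whether their $1$-handles can always be eliminated \cite[Problem~4.18]{Kirby}. Periodic laws allow us to avoid this question. We replace handle cancellation by an elementary case of engulfing \cite{Stallings}. In this section a \emph{cell} is an open subset of $M$ diffeomorphic to $\R^4$.

\begin{theorem}\label{thm:four}
Let $M$ be closed and simply connected, with $d=4$. Put $j=4$ if $M$ is the union of two cells, and $j=2$ otherwise. There is a stabilizing periodic law that contracts in $p$th mean if and only if $p<j$.
\end{theorem}

\begin{proof}
We first note that any compact submanifold $H\subset M$ made of a $4$-ball and $1$-handles lies in a cell. The complement of the ball is simply connected. So the core arcs of the handles are homotopic, with fixed endpoints, to disjoint arcs in a collar of the ball. In dimension four, general position turns these homotopies into an isotopy. Isotopy extension, followed by thinning the handles, moves $H$ into a slightly larger ball.

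\emph{Necessity.} Theorem~\ref{thm:lower} excludes $p\ge4$. Suppose that $\Lambda(p)<0$ for some $p\ge2$, and choose $p'>2$ with $\Lambda(p')<0$. Let $\Sigma$ be the $2$-skeleton of a smooth triangulation. It is connected, and the argument for \eqref{eq:morrey}, applied on each of its triangles, gives
\[
\E\,(\operatorname{diam}\Phi_t(\Sigma))^{p'}\le CK_{p'}(t)\longrightarrow0 .
\]
For some time and some noise path, $\Phi_t(\Sigma)$ therefore lies in a small geodesic ball. Since $\Phi_t$ is a diffeomorphism, $\Sigma$ lies in a cell. In the handle decomposition given by the triangulation, the handles of index at most two can be taken inside this cell. The remaining handles, read in reverse order, form a connected union of $0$- and $1$-handles, which is a ball with $1$-handles. They lie in a second cell, so $j=4$.

\emph{Sufficiency.} By Jensen's inequality we may assume $1\le p<j$. There is a smooth $V\ge0$ with these properties:
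\begin{itemize}
\item $V(\xe)<1$, and $V$ has no critical value in $[1,3]$;
\item the critical points in $\{V>3\}$ are nondegenerate and have index at least $j$;
\item $H=\{V\le3\}$ lies in a cell $O$.
\end{itemize}
For $j=2$, take a Morse function with one local minimum whose critical values are ordered by index, and let $H$ contain exactly the critical points of index at most one. For $j=4$, write $M=O\cup O'$. Choose a closed coordinate ball $D\subset O'$ that contains $M\setminus O$ in its interior. Let $V$ be radial near $D$, with one maximum and with $D=\{V\ge3\}$, and let $V<1$ away from $D$. In both cases a diffeomorphism of $M$ arranges that $V(\xe)<1$.

Take $0<\eta<\min(j-p,1/8)$, and prescribe the Hessians in $\{V>3\}$ as in Step~1 of the proof of Theorem~\ref{thm:upper}. Each period has two phases. In the first, which lasts for a time $T$, the noise is $a_i=\sigma\zeta V$. Here $0\le\zeta\le1$ is supported in $\{V>3\}$ and equals one near the critical points there. The drift is $-\beta\nabla V$, where $\beta$ is smooth, vanishes on $\{V\le1\}$, is positive elsewhere, and equals one on $\{V\ge3\}$. On $\{1\le V\le2\}$ we require $\beta=b(V)/|\nabla V|^2$ with $b$ nondecreasing.

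In the product coordinates defined by the gradient lines, the motion in this last region is $\dot V=-b(V)$, with the other coordinates fixed. Hence $\{V\le2\}$ is forward invariant, and the derivative of the flow on it is bounded by a constant $C_1$ for all times.

On $\{V\ge2\}$ the left side of \eqref{eq:hj} is again at most $-c|\nabla V|^2$. So the proof of \eqref{eq:A} applies there for small $\sigma$, with $j$ in place of $k$. Let $\tau$ be the hitting time of $\{V\le2\}$, and put $\kappa=j-p-\eta>0$. For unit $v$, optional stopping gives
\[
\E\bigl[e^{\kappa(T\wedge\tau)}|v_{T\wedge\tau}|^p\bigr]\le C_2,
\]
with $C_2$ independent of $T$. Therefore
\begin{align*}
\E[|v_T|^p;\tau\le T]&\le C_1^pC_2,\\
\E[|v_T|^p;\tau>T]&\le C_2e^{-\kappa T}.
\end{align*}

The second phase has no noise. Identify $O$ with $\R^4$ so that $\xe=0$. Use a compactly supported vector field that equals $-x$ on a centered ball containing $H$. Run it for long enough that its flow map $h$ satisfies
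\[
\sup_H\|Dh\|^p\,C_1^pC_2\le1/4 .
\]
Then choose $T$ so large that $\sup_M\|Dh\|^p\,C_2e^{-\kappa T}\le1/4$. Over one period we obtain
\[
\E|D(h\circ\Phi_T)v|^p\le\tfrac12|v|^p .
\]
To make the law smooth in time, multiply the drift in each phase by $\chi(t)^2$ and the noise by $\chi(t)$. Here $\chi$ is smooth, vanishes near the switching times, and $\int\chi^2$ over each phase equals the duration of that phase. This time change preserves the distribution of the period map.

Minkowski's inequality gives $K_p\le2^{-n}$ after $n$ periods, so $\Lambda(p)<0$ by \eqref{eq:apriori}. Both phases fix $\xe$. Hence the supremum of $\dist(\Phi_tx,\xe)^p$ over the $n$th period has expectation at most $C2^{-n}\dist(x,\xe)^p$. Summing over $n$ proves stability in probability and almost sure convergence. The same argument applies from any initial time.
\end{proof}

If $M$ is not a homotopy sphere, then $k=2$, and Theorem~\ref{thm:lower} forces $j=2$. If $M=S^4$, then $j=k=4$. So, among closed manifolds, the contraction threshold for periodic laws can differ from $k$ only on a homotopy $4$-sphere that is not diffeomorphic to $S^4$.

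\section{Examples}

\subsection{Domains with Obstacles}

A planar domain with at least one hole has $k=1$. Every law, with any strength of noise, then satisfies
\[
K_2(t)\ge c/\varepsilon(t).
\]
The mean-square amplification of initial errors is thus at least inversely proportional to the probability of failure. No law contracts the mean distance, and $\mathcal E$ has positive length for almost every noise path. Raising the noise level to reduce metastability, as in the experiments of \cite{Ela}, cannot change these conclusions. Contraction is still possible for each $p<1$.

A ball in $\R^d$ with spherical obstacles has $k=d-1$. Contraction of the mean distance is achievable exactly when $d\ge3$, and mean-square contraction exactly when $d\ge4$.

\subsection{The Sphere and the Rotation Group}

On $S^2$ we have $k=2$, so no law contracts in mean square. The sphere experiment of \cite{Ela} uses \eqref{eq:law}, up to constant gains, with $V=1-x_3$ and $\zeta\equiv1$. The Hessian is $I$ at the target and $-I$ at its antipode. For $p\ge1$, the proof of Theorem~\ref{thm:upper} needs only $-p\mu\le p-2$ and $2\mu\ge2$ at the target, and both hold for $\mu=1$. Thus this very law approaches all three limits in Corollary~\ref{cor:main} as $\sigma\to0$.

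Tori and $SO(3)$ have $k=1$, and behave like planar domains with holes. The unit quaternions $S^3$ have $k=3$. Mean-square contraction is therefore achievable for the quaternion state, although even the mean distance cannot be made to contract by a law defined on $SO(3)$.

\section{Conclusion}

Noise removes the topological obstruction for each single initial state, but the obstruction remains in the moments of order $p\ge k$ and in a random exceptional set. Under Assumption~\ref{as:morse}, the integer $k$ determines the contraction threshold, the best ratio of sensitivity to speed, and the infimal dimension of that set. Gradient laws with weak noise come arbitrarily close to all three limits.

Some cases remain open. For simply connected closed four-manifolds that are not known to satisfy Assumption~\ref{as:morse}, we have determined only the contraction threshold, and only for periodic laws. For domains with $d\ge4$ and $k\ge d-2$, sharpness is proved only when the assumption holds, as it does for spherical obstacles. It would be interesting to know whether reflection can replace handle cancellation in such domains.

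\end{document}
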